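# Sharp minimax wavelet estimation for multisample regression with unknown heteroscedastic variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a mean curve from $N$ replicates observed at $M$ points, when each wavelet coefficient has its own unknown variance. The benchmark is the $L_2$ minimax risk over a Besov class $\mathcal F(s,p,q,L)$ when the class and all $M$ variances are known. We determine the exact factor $\kappa_{N,p}$ lost with respect to this benchmark. A single wavelet estimator, which knows neither the variances nor the class, attains this factor for every $N\ge2$. The factor equals one for $p=2$. For any other $p$ it is at least $1+c_p/N$, and it tends to one as $N$ grows. Adaptive rates without logarithmic loss follow, including for mixed effects models with unbounded variance parameters.

**keywords.-** functional mixed effects models; unknown variances; exact minimax constant; Besov class; unbiased risk estimation.

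## 1 Introduction

Many experiments, such as those of mass spectrometry, deliver one irregular curve per subject, and the subjects differ much more at some locations than at others. Wavelet-based mixed effects models (Antoniadis and Sapatinas, 2007) describe this by giving each coefficient its own variance. There are then as many nuisance parameters as design points, and each is measured with only $N-1$ degrees of freedom.

For uniformly bounded variances, Giacofci, Lambert-Lacroix and Picard (2018) gave a lower bound of order $(MN)^{-2s/(2s+1)}+M^{-2s'}$ for the squared $L_2$ risk, where $s'=s-(1/p-1/2)_+$. Their main theorem matches it up to powers of $\log M$, using consistent variance estimates and a resolution level that depends on the class.

More is known when the noise level is constant. DeVore et al. (2025) obtained the rate without logarithms for a known variance and class. Liautaud et al. (2026) adapt to both under random design, and Zhang (2005) attains the exact minimax risk adaptively in white noise of known level. Unequal but known variances are treated by Cavalier and Reiß (2013) for sparse vectors. Unknown ones are treated by Bunea et al. (2011) through thresholding, and by Ignatiadis et al. (2023) against an empirical Bayes benchmark. To our knowledge, the minimax cost of not knowing the variances has not been determined for Besov classes.

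In this work we determine that cost. We compare an estimator with the known-variance minimax risk separately for each array of variances, with no assumption on the array. The best possible ratio is the value $\kappa_{N,p}$ of a one-coefficient decision problem, and adaptation to the class adds nothing to it. For $p\neq2$, full efficiency is therefore possible exactly when $N\to\infty$, however slowly compared with $M$. We borrow the Bayes minimax method of Donoho and Johnstone (1994b, 1998) and the levelwise use of the Stein Unbiased Risk Estimate (SURE) from Donoho and Johnstone (1995).

Section 2 sets out the model, the estimator and the two bounds. Section 3 gives the results on shrinkage functions and their selection that underlie the upper bound. The proofs are in the Appendix.

## 2 Multisample heteroscedastic model and theoretical properties

### 2.1 Functional model

The data are $Y_i(t_l)=\mu(t_l)+E_i(t_l)$ for $1\le i\le N$ and $t_l=l/M$, $0\le l<M=2^J$. We use the periodized orthonormal basis generated by a compactly supported coiflet. Thus $\phi,\psi\in C^\nu$, $\int\phi=1$, $\int\psi=0$, and the moments of orders $1,\dots,\nu-1$ of both functions vanish. Put $\psi_{-1,0}=1$, and let $\Lambda$ be the set of indices $(j,k)$ with $-1\le j<J$.

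Let $\mathbf W$ be the orthogonal discrete wavelet transform, $d_i=M^{-1/2}\mathbf W(Y_i(t_l))_l$ and $\beta=M^{-1/2}\mathbf W(\mu(t_l))_l$. As in Giacofci et al. (2018), the noise is specified by
$$d_{ijk}=\beta_{jk}+M^{-1/2}\sigma_{jk}z_{ijk},\qquad (j,k)\in\Lambda,$$
with independent standard normal $z_{ijk}$. The *profile* $\sigma=(\sigma_{jk})$ is any array of nonnegative numbers, and may depend on $M$ and $N$.

Write $\beta^*_{jk}=\langle\mu,\psi_{jk}\rangle$. The class $\mathcal F=\mathcal F(s,p,q,L)$ is defined by
$$\|\mu\|_{spq}=|\beta^*_{-1,0}|+\big\|\big(2^{j(s+1/2-1/p)}\|\beta^*_{j}\|_p\big)_{j\ge0}\big\|_q\le L.$$
We assume $1\le p,q\le\infty$, $0<s<\nu$ and $s\ge1/p$. If $s=1/p$ we take $q=1$, so that point values are defined.

For each $(j,k)$, form the vector $\mathbf X_{jk}=(X_{jk,0},\dots,X_{jk,N-1})$ of the average and the Helmert contrasts:
$$X_{jk,0}=\frac1N\sum_id_{ijk},\qquad X_{jk,m}=\frac{d_{1jk}+\dots+d_{mjk}-m\,d_{m+1,jk}}{\sqrt{Nm(m+1)}}.$$
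These vectors are independent and equivalent to the data. Let $P_{\theta,u}$ be the law of independent variables $X_0\sim\mathcal N(\theta,u^2)$ and $X_1,X_2,\ldots\sim\mathcal N(0,u^2)$. Then $\mathbf X_{jk}$ follows $P_{\beta_{jk},u_{jk}}$, where $u_{jk}=\sigma_{jk}/\sqrt{MN}$.

### 2.2 Minimax approach

We set
$$\mathcal R(\tilde\mu,\mathcal F,\sigma)=\sup_{\mu\in\mathcal F}\mathbb E\|\tilde\mu-\mu\|_2^2,\qquad \mathcal R^*(\mathcal F,\sigma)=\inf_{\tilde\mu}\mathcal R(\tilde\mu,\mathcal F,\sigma).$$
The estimators in this infimum may use both $\mathcal F$ and $\sigma$.

Let $B(\pi,u)$ be the quadratic Bayes risk for estimating $\theta\sim\pi$ from $X_0\sim\mathcal N(\theta,u^2)$, with $u$ known. For $p\ne2$, define
$$g(u)=\sup_\pi\Big\{B(\pi,u)-\int|\theta|^pd\pi\Big\},\qquad b(\theta,u)=|\theta|^p+g(u).$$
Here $|\theta|^\infty$ means $0$ if $|\theta|\le1$ and $\infty$ otherwise. Let $\Omega=\{(\theta,u):u>0,\ b(\theta,u)<\infty\}$ and $r(\delta;\theta,u)=\mathbb E_{\theta,u}(\delta(\mathbf X)-\theta)^2$. Our constant is
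$$\kappa_{N,p}=\inf_{\delta:\mathbb R^N\to\mathbb R}\ \sup_{(\theta,u)\in\Omega}\frac{r(\delta;\theta,u)}{b(\theta,u)},\tag{1}$$
where the infimum is over measurable functions. We also put $\kappa_{N,2}=1$ and $\kappa_{\infty,p}=1$.

### 2.3 Lower bound for the risk with unknown variances

**Theorem 2.1.** *Fix $N\ge2$, a class $\mathcal F$ and $0<\kappa<\kappa_{N,p}$. There is $c>0$ such that, for all large $M$ and every estimator $\tilde\mu$, which may depend on $\mathcal F$, some profile with $\max\sigma_{jk}\le1$ satisfies*
$$\mathcal R(\tilde\mu,\mathcal F,\sigma)\ge\kappa\,\mathcal R^*(\mathcal F,\sigma)+cM^{-2s/(2s+1)}.$$

The next result shows that this is a strict loss for every finite $N$ unless $p=2$.

**Proposition 2.2.** *For $p\ne2$, the sequence $(\kappa_{N,p})_{N\ge2}$ is finite, nonincreasing and tends to $1$. Moreover $\kappa_{N,p}\ge1+c_p/N$ for some $c_p>0$.*

### 2.4 Wavelet estimator of the functional effect

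A *tent* is a function $\prod_{i=0}^m(1-|2^ax_i-c_i|)_+$ with integers $a,m\ge0$ and $c_i$. For $2\le N\le\infty$, let $\mathcal D_N$ consist of the rational linear combinations of $x_0$ and of tents with $m<N$. Fix an enumeration $\delta_1=0,\ \delta_2=x_0,\ \delta_3,\dots$ of $\mathcal D_\infty$. Write $\delta^\tau(\mathbf x)=\tau\delta(\mathbf x/\tau)$, and let $\partial\delta$ be the right derivative in $x_0$.

At level $j$, put $\ell=j+3$ and $K=2^\ell$. Define the finite families
$$\mathcal C(v,a)=\big\{\delta_i^\tau:\ i\le\ell,\ \delta_i\in\mathcal D_N,\ \mathrm{Lip}(\delta_i)\le\ell,\ \tau\in2^{\mathbb Z/\ell}\cap[K^{-a}v,K^av]\big\},$$
where Lipschitz constants are Euclidean. With
$$Ih(\mathbf x)=x_1\int_0^{x_1}h(x_0,y,x_2,\dots)\,dy,$$
the selection criterion is
$$\mathrm{Crit}(\delta)=\sum_k\Big[(\delta-x_0)^2+2I\partial\delta+\ell^{-1}I|\partial\delta|\Big](\mathbf X_{jk}).\tag{2}$$

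Let $\hat u=\max_k|X_{jk,1}|$, and let $\hat\delta$ minimize (2) over $\mathcal C(\hat u,6)$. Define $\hat\beta_{jk}$ as the projection of $\hat\delta(\mathbf X_{jk})$ onto $[X_{jk,0}-K^5\hat u,\ X_{jk,0}+K^5\hat u]$. If $\hat u=0$, take $\hat\beta_{jk}=X_{jk,0}$. The estimator is
$$\hat\mu=\sum_{(j,k)\in\Lambda}\hat\beta_{jk}\psi_{jk}.$$

### 2.5 Upper bound for the risk of the wavelet estimator

**Theorem 2.3.** *For each $(s,p,q)$ and $\varepsilon>0$ there is $C$ such that, for all $N\ge2$, all $M$ and $L$, and every profile $\sigma$,*
$$\mathcal R(\hat\mu,\mathcal F,\sigma)\le(\kappa_{N,p}+\varepsilon)\,\mathcal R^*(\mathcal F,\sigma)+C\Big\{L^2M^{-2s'}+\frac1{MN}\sum_{j=-1}^{J-1}(j+3)^6\max_k\sigma_{jk}^2\Big\}.$$

For bounded profiles the remainder is $O(M^{-2s'}+(\log M)^7/(MN))$. Since $s'>s/(2s+1)$, this is $o(M^{-2s/(2s+1)})$. Theorem 2.1 therefore shows that $\kappa_{N,p}$ cannot be lowered, even when $\mathcal F$ is known. If $N\to\infty$ or $p=2$, the risk of $\hat\mu$ is $(1+o(1))\mathcal R^*(\mathcal F,\sigma)$ whenever $\mathcal R^*$ dominates the remainder.

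**Corollary 2.4.** *Fix $\mathcal F$, $\sigma_0>0$ and $\alpha>1$. If $\sigma_{jk}^2\le\sigma_0^2+\sigma_1^2M2^{-j\alpha}$, then for all $N\ge2$ and all $M$,*
$$\mathcal R(\hat\mu,\mathcal F,\sigma)\le C\big\{(MN)^{-2s/(2s+1)}+M^{-2s'}+\sigma_1^2/N\big\}.$$

With $\sigma_1=0$, this attains the lower bound of Giacofci et al. (2018) adaptively and with no logarithm. The case $\sigma_1>0$ covers subject effects whose size does not shrink as the grid is refined, which bounded profiles exclude. The extra term $1/N$ is familiar from Cai and Yuan (2011).

We do not determine the exact order of $\kappa_{N,p}-1$. The constants $C$ are not explicit, and we make no claim about performance at moderate $M$.

## 3 Thresholding strategies

### 3.1 Shrinkage functions

Inserting sample variances into the universal threshold fails for fixed $N$. If $\mu=0$ and $\sigma\equiv1$, a proportion of order $(\log M)^{-(N-1)/2}$ of the sample standard deviations falls below $(\log M)^{-1/2}$. A comparable proportion of pure noise coefficients then survives.

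We use nearly optimal rules for (1) instead. The main point is that they can be found in a fixed countable family of Lipschitz functions. Put $b_\tau(\theta,u)=\tau^2b(\theta/\tau,u/\tau)$.

**Proposition 3.1.** *Let $p\ne2$, $2\le N\le\infty$ and $\varepsilon>0$. Then $1\le\kappa_{N,p}<\infty$. There are $\delta\in\mathcal D_N$ and $\eta,C>0$ such that, for all $\theta,\theta^*\in\mathbb R$, $u\ge0$ and $\tau>0$,*
$$r(\delta^\tau;\theta,u)+\eta u^2\,\mathbb E_{\theta,u}|\partial\delta^\tau|\le(\kappa_{N,p}+\varepsilon)\,b_\tau(\theta^*,u)+C(\theta-\theta^*)^2.$$

### 3.2 Choice of the threshold

Up to an additive term that does not depend on $\delta$, the first two terms of (2) estimate the risk without bias. They apply the identity of Stein (1981) twice, in the spirit of the chi-square identity of Efron and Morris (1976). No replicate is set aside for validation, so all $N$ remain available to the rule. The third term controls the fluctuations of the second.

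Fix a level $j$, let $\bar u=\max_ku_{jk}$, and put
$$\bar r(\delta)=\sum_k\big\{r(\delta;\beta_{jk},u_{jk})+\ell^{-1}u_{jk}^2\,\mathbb E|\partial\delta(\mathbf X_{jk})|\big\}.$$

**Proposition 3.2.** *For $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that whenever $\bar u>0$,*
$$\mathbb E\|\hat\beta_j-\beta_j\|_2^2\le(1+\varepsilon)\min_{\delta\in\mathcal C(\bar u,2)}\bar r(\delta)+C_\varepsilon\ell^6\bar u^2.$$

## References

- Antoniadis, A. and Sapatinas, T. (2007). Estimation and inference in functional mixed-effects models. *Comput. Statist. Data Anal.* 51.
- Bunea, F., Ivanescu, A. and Wegkamp, M. (2011). Adaptive inference for the mean of a Gaussian process in functional data. *J. R. Stat. Soc. B* 73.
- Cai, T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
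- Cavalier, L. and Reiß, M. (2013). Model selection in a sparse heterogeneous framework. arXiv:1312.5839.
- Delyon, B. and Juditsky, A. (1997). On the computation of wavelet coefficients. *J. Approx. Theory* 88.
- DeVore, R., Nowak, R., Parhi, R., Petrova, G. and Siegel, J. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.
- Donoho, D. and Johnstone, I. (1994a). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Donoho, D. and Johnstone, I. (1994b). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
- Donoho, D. and Johnstone, I. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* 90.
- Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.
- Donoho, D. and Johnstone, I. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* 9.
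- Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 4.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- Giacofci, M., Lambert-Lacroix, S. and Picard, F. (2018). Minimax wavelet estimation for multisample heteroscedastic nonparametric regression. *J. Nonparametr. Stat.* 30. arXiv:1511.04556.
- Ignatiadis, N., Saha, S., Sun, D. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* 118.
- Liautaud, P., Gaillard, P. and Wintenberger, O. (2026). High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33.

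## 4 Appendix

### 4.1 Auxiliary results

Throughout, $0<\varepsilon<1/2$. We use the minimax theorem of Fan (1953) in the following form. Let a real function $f(\gamma,Q)$ be convex in $\gamma$ on a convex set, and concave and upper semicontinuous in $Q$ on a compact convex set. Then $\inf_\gamma\sup_Qf=\sup_Q\inf_\gamma f$.

The first lemma is a variant of the sampling results of Delyon and Juditsky (1997) and Donoho and Johnstone (1999).

**Lemma 4.1.**

*(a) For $\mu\in\mathcal F$, we have $\sum_{j<J}\|\beta_j-\beta_j^*\|_2^2+\sum_{j\ge J}\|\beta_j^*\|_2^2\le CL^2M^{-2s'}$.*

*(b) For each $\varepsilon$ there is $J_0$, independent of $M$ and $L$, with the following property. If $\theta\in\mathbb R^\Lambda$ vanishes at levels $j\ge J-J_0$ and $\|\theta\|_{spq}\le L/(1+\varepsilon)$, then some $\mu_\theta\in\mathcal F$ has empirical coefficients $\beta=\theta$.*

*Proof.* Put
$$e_l(f)=M^{-1/2}f(t_l)-\langle f,\phi_{Jl}\rangle=M^{-1/2}\int\{f(t_l)-f(t_l+y/M)\}\phi(y)\,dy,$$
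so that $\beta-\beta^*=\mathbf We(\mu)$ on $\Lambda$. Constants have $e=0$. Let $f_j=\sum_k\beta_{jk}^*\psi_{jk}$ and $w_j=2^{j(s+1/2-1/p)}\|\beta_j^*\|_p$.

For $j<J$, Taylor's formula bounds $|e_l(f_j)|$ by $CM^{-1/2-\nu}2^{j(\nu+1/2)}$ times the largest $|\beta_{jk}^*|$ whose wavelet comes within $C/M$ of $t_l$. Each $k$ is involved for $O(M2^{-j})$ values of $l$. For $j\ge J$, the same bound holds with the factor $CM^{-1/2}2^{j/2}$, and each $k$ is involved $O(1)$ times. Hence
$$\|e(f_j)\|_p\le CM^{1/p-1/2-s}\,w_j\times\begin{cases}2^{-(J-j)(\nu-s)},&j<J,\\ 2^{-(j-J)(s-1/p)},&j\ge J.\end{cases}\tag{3}$$
Sum over $j$, and use $\|e\|_2\le M^{(1/2-1/p)_+}\|e\|_p$ and $\|\beta_j^*\|_2\le L2^{-js'}$. This gives (a).

For (b), let $f=\sum\theta_{jk}\psi_{jk}$. Take a smooth $\omega$ supported in $(-1/2,1/2)$ with $\omega(0)=1$, and let $h$ be the periodic function $M^{1/2}\sum_le_l(f)\,\omega(M\cdot-l)$. Then $\mu_\theta=f-h$ has $\beta=\theta$.

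By Hölder's inequality and the vanishing moments of $\psi$,
$$\begin{aligned}2^{j(1/2-1/p)}\|(\langle h,\psi_{jk}\rangle)_k\|_p&\le C\min(\|h\|_{L_p},2^{-j\nu}\|h^{(\nu)}\|_{L_p})\\&\le CM^{1/2-1/p}\|e(f)\|_p\min(1,2^{(J-j)\nu}).\end{aligned}$$
Together with (3) and $|\int h|\le\|h\|_{L_p}$, this gives $\|h\|_{spq}\le C2^{-J_0(\nu-s)}\|\theta\|_{spq}$. For large $J_0$ this is at most $\varepsilon\|\theta\|_{spq}$. ∎

**Lemma 4.2.** *For $p\neq 2$, the function $g$ is positive, continuous and nondecreasing on $(0,\infty)$.*

*(a) If $p>2$, then $g(u)\sim u^2$ as $u\to0$, and $|\theta|^p+g(\infty)\ge\theta^2$ for all $\theta$.*

*(b) If $p<2$, then $g(u)\sim u^2$ as $u\to\infty$, and $u^2\log g(u)\to-1/2$ as $u\to0$.*

*Proof.* Adding noise increases Bayes risks, so $g$ is nondecreasing. For $p<\infty$,
$$g(u)/u^2=\sup_\pi\Big\{B(\pi,1)-u^{p-2}\int|\theta|^pd\pi\Big\}$$
is a finite convex function of $u^{p-2}$, hence continuous. For $p=\infty$, the ratio $g(u)/u^2$ is the supremum of $B(\pi,1)$ over priors on $[-1/u,1/u]$. It is nonincreasing while $g$ is nondecreasing, which again gives continuity.

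Compactly supported priors bring $B(\pi,1)$ arbitrarily close to its upper bound $1$. This proves both equivalences. The uniform prior on $\{-\theta,\theta\}$ gives the inequality in (a).

Soft thresholding at $a$ has risk at most
$$u^2e^{-a^2/(2u^2)}+\min(\theta^2,a^2+u^2)\tag{4}$$
(see Donoho and Johnstone, 1994a). For $p<2$ and $a^2+u^2\le1$, the minimum is at most $|\theta|^p$, so $g(u)\le u^2e^{-a^2/(2u^2)}$.

Conversely, let $1<c<a$. Put mass $w=e^{-a^2/(2u^2)}$ at $c$ and the rest at $0$. When $X_0=c+uz$, the posterior log odds of $c$ equal $(c^2-a^2)/(2u^2)+cz/u+o(1)$, which tends to $-\infty$ as $u\to0$. Hence $g(u)\ge w(c^2-c^p-o(1))$. Letting $a\to1$ in both bounds proves (b). Positivity follows from the behaviour at zero and monotonicity. ∎

### 4.2 Proof of Theorem 2.1

For $p=2$, take $\sigma\equiv1$. The claim follows from $\mathcal R\ge\mathcal R^*$ and the classical bound $\mathcal R^*\ge cM^{-2s/(2s+1)}$ (Giacofci et al., 2018, Theorem 2.1). Now let $p\ne2$ and $\kappa<\kappa'<\kappa''<\kappa_{N,p}$.

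*A prior on means and variances.* There is a finitely supported probability $\Pi$ on $\Omega$ with
$$\inf_\delta\int r(\delta;\cdot)\,d\Pi\ge\kappa'\bar b,\qquad\bar b=\int b\,d\Pi>0.\tag{5}$$
Suppose not. By Fan's theorem, the set $\{\delta:r\le\kappa''b\text{ on }A\}$ is then nonempty for every finite $A\subset\Omega$ containing $(0,1)$. These sets are convex and bounded in $L_2(P_{0,1})$. They are closed by Fatou's lemma, because the laws $P_{\theta,u}$ on $\mathbb R^N$ are equivalent. By weak compactness they have a common point, which contradicts (1).

Let $a=(\int|\theta|^pd\Pi+\varepsilon)^{1/p}$ if $p<\infty$, and $a=1$ otherwise. For $n=2^j$, put
$$\tau=\frac{Ln^{-s-1/2}}{(1+\varepsilon)a}.$$
Choose the smallest $j\geq 0$ such that $\tau u\sqrt{MN}\le1$ on the support of $\Pi$. Then $n\asymp M^{1/(2s+1)}$ and $n\tau^2\asymp M^{-2s/(2s+1)}$. In particular $M^{-2s'}=o(n\tau^2)$, and $j<J-J_0$ for large $M$.

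At level $j$, draw the pairs $(\theta_k/\tau,u_{jk}/\tau)$ independently from $\Pi$. Set all other means and variances to zero. Every resulting profile is bounded by $1$. Let $\mathbb E_\sigma$ denote the average over profiles.

*Risk with unknown variances.* The event $G=\{\|\theta\|_p\le\tau an^{1/p}\}$ has probability tending to one. On $G$, Lemma 4.1(b) provides $\mu_\theta\in\mathcal F$.

Let $\tilde\theta$ be the level-$j$ coefficients of $\tilde\mu$, each projected onto the convex hull of the possible values of $\theta_k$. By independence and (5), its Bayes risk is at least $n\tau^2\kappa'\bar b$. Its loss is always $O(n\tau^2)$. On $G$, Lemma 4.1(a) gives $\|\tilde\theta-\theta\|_2\le\|\tilde\mu-\mu_\theta\|_2+CM^{-s'}$. Therefore, uniformly in $\tilde\mu$,
$$\mathbb E_\sigma\mathcal R(\tilde\mu,\mathcal F,\sigma)\ge n\tau^2(\kappa'\bar b-o(1)).$$

*Risk with known variances.* When $\sigma$ is known, any number of additional contrasts can be simulated, and the randomization can be removed by Jensen's inequality. We may thus use at level $j$ the rule of Proposition 3.1 for $N=\infty$, at scale $\tau'=(1+\varepsilon)\tau$. At the other levels we keep $X_{jk,0}$.

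Every $\mu\in\mathcal F$ satisfies $\|\beta_j^*\|_p\le\tau'an^{1/p}$. By Lemma 4.1(a) and the monotonicity of $g$,
$$\mathcal R^*(\mathcal F,\sigma)\le(1+\varepsilon)^2\tau'^2\Big\{n|a|^p+\sum_kg(u_{jk}/\tau)\Big\}+CM^{-2s'}.$$
Hence $\mathbb E_\sigma\mathcal R^*\le n\tau^2\{(1+\varepsilon)^4(\bar b+\varepsilon)+o(1)\}$. For small $\varepsilon$ and large $M$ we obtain $\mathbb E_\sigma(\mathcal R-\kappa\mathcal R^*)\ge cn\tau^2$. At least one profile satisfies the same inequality. ∎

### 4.3 Proof of Theorem 2.3 and Corollary 2.4

Let $\mu\in\mathcal F$. Fix a level, with $n\le K$ coefficients, and omit $j$ from the notation. If $\bar u=0$, then $\hat\beta=\beta$, so assume $\bar u>0$. Put $R=\|\beta^*\|_p$, $V=\sum_ku_k^2$ and
$$\rho(R)=\sup\Big\{\sum_kB(\pi_k,u_k):\ \sum_k\int|\theta|^pd\pi_k\le R^p\Big\}.$$
For $p=\infty$, the constraint is that each $\pi_k$ is carried by $[-R,R]$.

*Step 1: a good candidate.* We show that
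$$\min_{\mathcal C(\bar u,2)}\bar r\le(1+C\varepsilon)\kappa_{N,p}\,\rho(R)+C_\varepsilon\big(\|\beta-\beta^*\|_2^2+\bar u^2\big).\tag{6}$$
The rules $0$ and $x_0$ are always candidates, and
$$\bar r(0)\le(1+\varepsilon)\|\beta^*\|_2^2+C_\varepsilon\|\beta-\beta^*\|_2^2,\qquad\bar r(x_0)=(1+\ell^{-1})V.\tag{7}$$
This settles the case $R=0$ and any bounded range of $\ell$. We may therefore take $R>0$ and $\ell\ge\ell_0(\varepsilon,p)$. The value $\ell_0$ and the constants below can be chosen independently of $N$. Indeed, the rule of Proposition 3.1 for $N=\infty$ uses finitely many variables, so it serves for all but finitely many $N$.

Suppose $p=2$, and put $c=R^2/(R^2+V)$. The priors $\mathcal N(0,u_k^2R^2/V)$ give $\rho(R)\ge cV$. Let $c'$ be a nearest multiple of $1/\lceil1/\varepsilon\rceil$ to $c$. Then $|c-c'|\le\min(c,1-c,\varepsilon)$, so $c'\le2c$ and
$$(1-c')^2R^2+c'^2V=cV+(c-c')^2(R^2+V)\le(1+2\varepsilon)cV.$$
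The rule $c'x_0$ is a candidate for $\ell\geq\ell_0$, and it satisfies (6).

Suppose $p\ne2$, and put $H(\tau)=\sum_kb_\tau(\beta_k^*,u_k)$. For $p=\infty$ we have $H(R)=\rho(R)$. For $p<\infty$, scaling gives
$$H(\tau)=\lambda R^p+\sum_k\sup_\pi\Big\{B(\pi,u_k)-\lambda\int|\theta|^pd\pi\Big\},\qquad\lambda=\tau^{2-p}.$$
The function $t\mapsto\rho(t^{1/p})$ is concave and nondecreasing. Take $\lambda$ slightly above one of its supergradients at $R^p$. In both cases we obtain $\tau$ with $H(\tau)\le\rho(R)+\bar u^2$.

If $\bar u/K\le\tau\le K\bar u$, round $\tau$ up to the grid. Since $H(\tau)/\tau^2$ is nonincreasing, this multiplies $H$ by at most $2^{2/\ell}$. Proposition 3.1 then gives (6).

Otherwise, (6) follows from (7) and the inequality
$$\min(\|\beta^*\|_2^2,V)\le(1+\varepsilon)H(\tau)+C_\varepsilon\bar u^2.$$
We check this inequality with Lemma 4.2.

- If $\tau<\bar u/K$, then $n\tau^2\le\bar u^2$. Use $u^2\le(1+\varepsilon)g(u)+C_\varepsilon$ for $p<2$, and $\theta^2\le|\theta|^p+1$ for $p>2$.
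- If $\tau>K\bar u$ and $p>2$, use $u^2\le(1+\varepsilon)g(u)$ for $u\le1/K$.
- If $\tau>K\bar u$ and $p<2$, the left side is at most $\min(R^2,\tau^2)\le\tau^{2-p}R^p$.

*Step 2: from moment constraints to balls.* Let $\mathcal B(R)$ be the supremum of the known-variance Bayes risks over priors on $\{\theta\in\mathbb R^n:\|\theta\|_p\le R\}$. Scaling and monotonicity in the noise give $\mathcal B(aR)\le a^2\mathcal B(R)$ for $a\ge1$. We claim that
$$\rho(R)\le(1+\varepsilon)^4\,\mathcal B\big(R/(1+\varepsilon)\big)+C_\varepsilon\ell^2\bar u^2.\tag{8}$$
Only $p<\infty$ needs proof.

Extend the Bayes risk $B$ to finite measures by homogeneity. For a prior $\pi$ on $d$ of the coordinates and a Borel set $G$,
$$B(\pi)\le B(\pi1_G)+8d\bar u^2\{\ell\,\pi(G^c)+e^{-\ell}\}.\tag{9}$$
To see this, draw $\theta'$ from the posterior, independently of $\theta$ given the data $X$. Then $B(\pi)=\frac12\mathbb E\|\theta-\theta'\|_2^2$. The part where $\theta,\theta'\in G$ equals
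$$\mathbb E\big[\mathbb P(G\mid X)^2\operatorname{tr}\operatorname{Var}(\theta\mid X,G)\big]\le B(\pi1_G).$$
By symmetry, the rest is at most $\mathbb E[\|\theta-\theta'\|_2^21_{\theta\notin G}]$. Both $X-\theta$ and $X-\theta'$ have the law of the noise. For a standard normal $z$ and any event $A$, we have $\mathbb E[z^21_A]\le2\ell\,\mathbb P(A)+2e^{-\ell}$. This proves (9).

Take priors $\pi_k$ admissible for $\rho(R)$, and put $\zeta=\varepsilon^2/(6\ell)$. Move the mass of $\{|\theta|^p>\zeta R^p\}$ to zero. The total mass moved is at most $1/\zeta$. By (9) with $d=1$, the sum of the Bayes risks drops by at most $C_\varepsilon\ell^2\bar u^2$.

Under the product of the new priors, Chernoff's inequality gives
$$\mathbb P\big(\|\theta\|_p^p>(1+\varepsilon)R^p\big)\le e^{-\varepsilon^2/(3\zeta)}=e^{-2\ell}.$$
By (9) with $d=n$, the Bayes risk of this product is at most $\mathcal B((1+\varepsilon)R)+C\bar u^2$. This proves (8).

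*Step 3: summation over levels.* Restore the index $j$. Since $\mathcal B_j(R_j)\le L^22^{-2js'}$, the levels $j\ge J-J_0$ contribute at most $C_\varepsilon L^2M^{-2s'}$ to $\sum_j\mathcal B_j$.

For the other levels, Lemma 4.1(b) embeds the product of the balls of radii $R_j/(1+\varepsilon)$ in $\mathcal F$. Bayes risks add under product priors. By Lemma 4.1(a), the coefficients of any $\tilde\mu$ estimate $\theta$ within $\|\tilde\mu-\mu_\theta\|_2+CLM^{-s'}$. Thus
$$\sum_{j<J}\mathcal B_j\big(R_j/(1+\varepsilon)\big)\le(1+\varepsilon)\mathcal R^*(\mathcal F,\sigma)+C_\varepsilon L^2M^{-2s'}.$$
Lemma 4.1(a) also gives
$$\|\hat\mu-\mu\|_2^2\le(1+\varepsilon)\sum_{j<J}\|\hat\beta_j-\beta_j\|_2^2+C_\varepsilon L^2M^{-2s'}.$$
Combining these two bounds with Proposition 3.2, (6) and (8), and renaming $\varepsilon$, proves the theorem.

*The corollary.* To bound $\mathcal R^*$, we may add noise until the hypothesis holds with equality. The averages are then the sum of three terms: $\beta^*$, white noise of variance $\sigma_0^2/(MN)$, and a perturbation of mean squared norm $O(M^{-2s'}+\sigma_1^2/N)$.

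Without the perturbation, soft thresholding with suitable deterministic thresholds has risk $O((MN)^{-2s/(2s+1)})$ over the Besov body (Donoho and Johnstone, 1998). Soft thresholding is a contraction, so $\mathcal R^*$ obeys the announced bound. So does the remainder in Theorem 2.3, because $\sum_j(j+3)^62^{-j\alpha}<\infty$ and $(J+3)^7\le C(MN)^{1/(2s+1)}$. ∎

### 4.4 Proof of Proposition 3.1

If $r(\delta;\cdot)\le\kappa b$, then $B(\pi,u)\le\kappa\{\int|\theta|^pd\pi+g(u)\}$ for every $\pi$. Priors that nearly attain $g(u)>0$ show that $\kappa\ge1$.

*Step 1: a convex family of rules.* We define a base rule $\delta_\circ\in\mathcal D_2$ and open sets $O_m\subset\mathbb R^{m+1}$, $m\ge1$.

If $p<2$, choose dyadic $1<a<a'$ with $a'^2\le1+\varepsilon$. Let $\delta_\circ$ be the continuous odd function of $x_0$ that is $0$ on $[0,a]$, affine on $[a,a']$ and equal to $x_0$ beyond. Put
$$O_m=\{\mathbf x:|\mathbf x|>a,\ (x_1,\dots,x_m)\ne0\}.$$

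If $p>2$, let $\delta_\circ=T(x_0)\min\{1,(2-|x_1|)_+\}$. Here $T$ is continuous and odd, equal to $x$ on $[0,2]$, affine on $[2,3]$ and zero beyond. Put $O_m=\{\mathbf x:(x_1,\dots,x_m)\ne0\}$.

Let $\Gamma$ be the real span of the tents in $m+1$ variables whose support lies in $O_m$, for $1\le m<N$. Each $\gamma\in\Gamma$ is bounded and Lipschitz. It vanishes near the $x_0$-axis and for large $|x_0|+|x_1|$. For $p<2$ it also vanishes on $\{|\mathbf x|\le a\}$, the norm being taken over the finitely many variables in use.

For $p<2$ and fixed $m$, Lemma 4.2(b) and $a>1$ imply
$$\mathbb E_{\theta,u}\big[(1+|\mathbf X|^2)1_{|\mathbf X|\ge a}\big]=o(g(u))\quad\text{as }(\theta,u)\to(0,0).\tag{10}$$
In both cases, every compact $A\subset O_m$ satisfies
$$P_{\theta,u}(A)\le C_A\,b(\theta,u).\tag{11}$$
For $p<2$ this follows from (10), since $b$ is bounded below away from the origin. For $p>2$ it follows from $P_{\theta,u}(A)\le C\min(u^2,1)\le Cg(u)$.

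*Step 2: behaviour at the boundary.* Let $\delta=\delta_\circ+\gamma$ and $F_\gamma=r(\delta;\cdot)/b$, a continuous function on $\Omega$. We claim that $\limsup F_\gamma\le1+\varepsilon$ along every sequence that leaves all compact subsets of $\Omega$. We may assume that $\theta$ and $u$ have limits, possibly infinite.

For $p<2$, the function $\delta-x_0$ is bounded, so $r\le(u+C)^2$.

- If $u\to\infty$, use $g(u)\sim u^2$.
- If $u$ stays bounded and $|\theta|\to\infty$, then $F_\gamma\to0$.
- If $u\to0$ and $\theta\to\theta_0\ne0$, then $r\to(\delta_\circ(\theta_0)-\theta_0)^2\le\theta_0^21_{|\theta_0|\le a'}\le(1+\varepsilon)|\theta_0|^p$.
- If $(\theta,u)\to(0,0)$, then $r\le\theta^2+o(g(u))$ by (10).

For $p>2$, the function $\delta$ is bounded, so $r\le(|\theta|+C)^2$.

- If $|\theta|\to\infty$, then $F_\gamma\to0$.
- If $\theta\to\theta_0$ and $u\to\infty$, then $r\to\theta_0^2\le|\theta_0|^p+g(\infty)$.
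- If $u\to0$ and $\theta\to\theta_0\in(-2,2)$, then $\delta=x_0$ near $(\theta_0,0,\dots,0)$, so $r\sim u^2\sim g(u)$.
- If $u\to0$ and $\theta\to\theta_0$ with $|\theta_0|\ge2$, then $\lim r\le\theta_0^2\le|\theta_0|^p$.

Give $F_\gamma$ the value $1+\varepsilon$ at the added point of the one-point compactification $\bar\Omega$. It is then upper semicontinuous and bounded. In particular $\kappa_{N,p}<\infty$.

*Step 3: approximation under a fixed prior.* Put $\kappa_\varepsilon=(1+\varepsilon)(\kappa_{N,p}+\varepsilon)$. We prove that
$$\inf_{\gamma\in\Gamma}\sup F_\gamma\le\kappa_\varepsilon.\tag{12}$$
By Fan's theorem, it suffices to show $\inf_\gamma\int_\Omega F_\gamma\,dQ\le\kappa_\varepsilon Q(\Omega)$ for each probability $Q$ on $\bar\Omega$. Define the measure $\mathsf P=P_{\theta,u}(d\mathbf x)\,b^{-1}Q(d\theta,du)$, with $(\theta,u)\in\Omega$. Then
$$\int_\Omega F_\gamma\,dQ=\|\delta_\circ+\gamma-\theta\|_{L_2(\mathsf P)}^2.$$
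By (11), compact subsets of $O_m$ have finite $\mathsf P$-measure. Multilinear interpolation therefore shows that the closure of $\Gamma$ in $L_2(\mathsf P)$ contains $C_c(O_m)$ for $m<N$. It thus contains every square integrable function of $(x_0,\dots,x_m)$ that vanishes outside $O_m$.

Suppose $N<\infty$, and take $\delta_*$ with $r(\delta_*;\cdot)\le(\kappa_{N,p}+\varepsilon)b$. If $p<2$, then $\delta_*=0$ almost everywhere on the unit ball. Otherwise $r(\delta_*;0,u)\ge c'u^{-N}e^{-c^2/(2u^2)}$ for some $c<1$ and $c'>0$, contrary to Lemma 4.2(b). For $p<2$ we replace $\delta_*$ by its dilate $\delta_*^a$, which vanishes on the ball of radius $a$ and has risk at most $\kappa_\varepsilon b$.

In both cases, $\delta_*-\delta_\circ$ belongs to $L_2(\mathsf P)$. It vanishes almost everywhere outside $O_{N-1}$, because the $x_0$-axis is a null set when $N\ge2$. It therefore lies in the closure of $\Gamma$, as required.

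Suppose $N=\infty$. The measure $\mathsf P$ is finite on each set $\{u\ge u_0\}$ with $u_0>0$. Disintegrate $b^{-1}Q$ with respect to $u$, and let $d(X_0,u)$ be the Bayes rule for the conditional prior. The definition of $g$ gives
$$\|d-\theta\|_{L_2(\mathsf P)}^2\le\int_\Omega b\cdot b^{-1}dQ=Q(\Omega).$$
The function $d-\delta_\circ$ is an $L_2(\mathsf P)$ limit of functions $h(X_0,X_1,u)$ with $h\in C_c(\mathbb R^2\times(0,\infty))$. It remains to approximate such an $h$, supported say in $\{u\ge2u_0\}$.

Let $S_m^2=m^{-1}\sum_{i=1}^mX_i^2$. For large $m$, the function $h(X_0,X_1,S_m)$ belongs to $C_c(O_m)$. By the law of large numbers,
$$b^{-1}\,\mathbb E_{\theta,u}\{h(X_0,X_1,S_m)-h(X_0,X_1,u)\}^2\to0$$
at each point of $\Omega$. This expression is bounded uniformly in $(\theta,u)$ and in $m\ge2/u_0^2$. For $u\ge u_0$, use $b\ge g(u_0)$. For $u<u_0$, Gaussian concentration gives
$$P_{\theta,u}(S_m\ge2u_0)\le e^{-mu_0^2/(2u^2)}\le e^{-1/u^2}\le Cg(u).$$
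Dominated convergence completes the proof of (12).

*Step 4: conclusion.* By (11), small changes in the coefficients of $\gamma$ change $\sqrt{F_\gamma}$ uniformly little. We can thus choose $\delta=\delta_\circ+\gamma\in\mathcal D_N$ with $r\le(\kappa_\varepsilon+\varepsilon)b$. By continuity this also holds at $u=0$.

For $p>2$,
$$u^2\,\mathbb E|\partial\delta|\le Cu^2P_{\theta,u}(|X_0|+|X_1|\le C)\le C\min(u^2,1)\le Cg(u).$$
For $p<2$, we use (10) near the origin and $u^2\le Cg(u)$ for $u$ away from zero. This gives
$$u^2\,\mathbb E|\partial\delta|\le C\{g(u)+\min(\theta^2,1)\}\le C\{b(\theta^*,u)+(\theta-\theta^*)^2\}.$$
Finally,
$$r(\delta;\theta,u)^{1/2}\le r(\delta;\theta^*,u)^{1/2}+(1+\mathrm{Lip}\,\delta)|\theta-\theta^*|.$$
Taking $\eta$ small and renaming $\varepsilon$ proves the result for $\tau=1$. Scaling gives the general case. ∎

### 4.5 Proof of Proposition 2.2

Monotonicity is clear from (1), and finiteness is part of Proposition 3.1. The rule of that proposition for $N=\infty$ uses finitely many variables, so $\kappa_{N,p}\to1$.

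For each $u>0$, some prior $\pi_u$ attains $g(u)$. Indeed, maximizing sequences are tight by the moment penalty, the penalty is weakly lower semicontinuous, and $B(\cdot,u)$ is weakly upper semicontinuous (Donoho and Johnstone, 1994b). Write
$$B_u=B(\pi_u,u)=g(u)+\int|\theta|^pd\pi_u\le u^2.$$
Let $d_u$ be the posterior mean, which is real analytic. Since $B_u>0$, the prior is not a point mass. Hence $d_u'(x)=u^{-2}\operatorname{Var}(\theta\mid X_0=x)>0$ and
$$B_u=u^2\,\mathbb E\,d_u'(X_0).\tag{13}$$

We first show that $d_u$ depends on $u$. Suppose that $d_u=d$ for all $u$.

If $p<2$, then $X_0\to0$ in probability as $u\to0$, so (13) gives $B_u\ge cu^2$ for small $u$. But (4), with $a=1/2$ and $u\le1/2$, gives
$$B_u\le u^2e^{-1/(8u^2)}+2^{p/2-1}\int|\theta|^pd\pi_u\le u^2e^{-1/(8u^2)}+2^{p/2-1}B_u.$$
This forces $B_u=o(u^2)$, a contradiction.

If $2<p<\infty$, then $B_u\le\int\theta^2d\pi_u\le B_u^{2/p}$. Hence $B_u\le\int\theta^2d\pi_u\le1$, which is also true for $p=\infty$. For $u\ge1$, the density of $X_0$ is thus at least $c/u$ on $[-1,1]$. By (13), $B_u\ge cu\{d(1)-d(-1)\}\to\infty$, again a contradiction.

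Fix $u_1<u_2$ with $d_{u_1}\ne d_{u_2}$. By analyticity, they differ in $L_2[-1,1]$. Let $\delta:\mathbb R^N\to\mathbb R$ satisfy $r\le\kappa b$. Its integrated risk under $\pi_u$ is at most $\kappa B_u$, so
$$\mathbb E\{\delta(\mathbf X)-d_u(X_0)\}^2\le(\kappa-1)B_u\le(\kappa-1)u^2.\tag{14}$$

For $u\in[u_1,u_2]$, the density of $X_0$ is bounded below on $[-1,1]$, and $X_0$ is independent of the contrasts. Divide $[u_1,u_2]$ into $\lceil C\sqrt N\rceil$ equal steps. For large $C$, Pinsker's inequality shows that the laws of the contrasts at neighbouring points $u,u'$ are within $1/2$ in total variation.

Integrate $(d_u-d_{u'})^2\le2(\delta-d_u)^2+2(\delta-d_{u'})^2$ against the minimum of the two joint densities. By (14), $\|d_u-d_{u'}\|_{L_2[-1,1]}^2\le C(\kappa-1)$. The triangle inequality now gives
$$0<\|d_{u_1}-d_{u_2}\|_{L_2[-1,1]}\le C\sqrt{N(\kappa-1)},$$
which proves the lower bound. ∎

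### 4.6 Derivation of the SURE criterion and proof of Proposition 3.2

For bounded measurable $h$, Stein's identity in $X_1$ gives $\mathbb E\,Ih=u^2\mathbb Eh$. Also $|Ih|\le I|h|\le x_1^2\|h\|_\infty$.

Fix $\delta$ with $\mathrm{Lip}(\delta)\le\ell$, and omit $j$. Put $\xi_k=X_{k,0}-\beta_k$, $f_k=\delta(\mathbf X_k)-\beta_k$ and $U_k=I|\partial\delta|(\mathbf X_k)$. Expanding the square in (2) gives $\mathrm{Crit}(\delta)=\|\xi\|_2^2+T_1+T_2-2T_3$, where
$$T_1=\sum_kf_k^2,\qquad T_2=\ell^{-1}\sum_kU_k,\qquad T_3=\sum_k\{\xi_kf_k-I\partial\delta(\mathbf X_k)\}.$$
We have $\mathbb E(T_1+T_2)=\bar r(\delta)$. Stein's identity in $X_0$ gives $\mathbb ET_3=0$.

*Variances.* By the Gaussian Poincaré inequality, $\operatorname{Var}f_k^2\le4\ell^2u_k^2\,\mathbb Ef_k^2$. Hence $(\mathbb Ef_k^4)^{1/2}\le\mathbb Ef_k^2+2\ell^2u_k^2$.

For $Z\sim\mathcal N(0,u^2)$ and any random variable $Y\ge0$, splitting $Z^2$ at $16\ell u^2$ and using Cauchy–Schwarz gives
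$$\mathbb E[Z^2Y]\le16\ell u^2\,\mathbb EY+3e^{-4\ell}u^2(\mathbb EY^2)^{1/2}.$$
Apply this with $(Z,Y)=(\xi_k,f_k^2)$ and with $(Z,Y)=(X_{k,1},U_k)$. Since $U_k\le\ell X_{k,1}^2$, we get
$$\mathbb E[\xi_k^2f_k^2]\le C\ell u_k^2\,\mathbb Ef_k^2+Cu_k^4/K,\qquad\mathbb EU_k^2\le16\ell^2u_k^2\,\mathbb EU_k+Cu_k^4/K.$$
By independence over $k$, each $T_i$ has variance at most $C\ell^3\bar u^2\{\bar r(\delta)+\bar u^2\}$.

Let $\Delta_\delta=|T_1-\mathbb ET_1|+|T_2-\mathbb ET_2|+2|T_3|$, and define
$$\Xi=\bar u^2+\sum_{\delta\in\mathcal C(\bar u,10)}\frac{\Delta_\delta^2}{4\varepsilon\{\bar r(\delta)+\bar u^2\}}.$$
The family $\mathcal C(\bar u,10)$ has at most $21\ell^3$ members, so $\mathbb E\,\Xi\le C\varepsilon^{-1}\ell^6\bar u^2$. Each member satisfies $\Delta_\delta\le\varepsilon\bar r(\delta)+\Xi$.

*The main event.* Let
$$\mathcal E=\{K^{-4}\bar u\le\hat u\le K\bar u,\ \max_k|\xi_k|\le K\bar u\}.$$
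On $\mathcal E$ we have $\mathcal C(\bar u,2)\subset\mathcal C(\hat u,6)\subset\mathcal C(\bar u,10)$. Each projection interval also contains $\beta_k$, so projecting cannot increase the loss. For every $\delta\in\mathcal C(\bar u,2)$, we therefore have on $\mathcal E$
$$(1-\varepsilon)\bar r(\hat\delta)\le(1+\varepsilon)\bar r(\delta)+2\Xi,\qquad\|\hat\beta-\beta\|_2^2\le(1+\varepsilon)\bar r(\hat\delta)+\Xi.$$
Taking expectations and renaming $\varepsilon$ gives the announced bound on $\mathcal E$.

*The complement.* The projection ensures that $\|\hat\beta-\beta\|_2^2\le2\|\xi\|_2^2+2K^{11}\hat u^2$ always. The event $\{\hat u<K^{-4}\bar u\}$ is independent of $\xi$ and has probability at most $K^{-4}$. It contributes at most $2(K+K^3)K^{-4}\bar u^2$ to the risk. The rest of $\mathcal E^c$ has probability at most $2Ke^{-K^2/2}$, and contributes at most $C\bar u^2$ by Cauchy–Schwarz. ∎
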